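# Convexifying Error Coordinates for Trajectory Tracking on Lie Groups, with Exact Rigid-Body Tubes under Euclidean Disturbance Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planned trajectory is safe if no admissible disturbance can push the vehicle into an obstacle. For vehicles on Lie groups, the disturbance enters the tracking error nonlinearly even under dynamic inversion, and existing tubes over-approximate its effect. We show that the coordinates in which the controller inverts the dynamics can be chosen so that the nonlinear reachable sets are exactly convex. One choice serves all gains, references, horizons and convex initial sets, as long as the error stays in the coordinate domain. We characterize such coordinates by a concavity condition. For fully actuated group-affine systems on any matrix Lie group, with any strongly convex disturbance set around the origin, we construct them on a neighborhood of explicit radius. For attitude tracking and for formations of fully actuated multirotors, with Euclidean bounds on the rate and force disturbances, we construct them for all attitude errors below $\pi$. For these vehicles and disturbances of any size, a convex program characterizes whether the attitude errors stay away from $\pi$ and, if they do, gives the exact tube. For the attitude loop, one scalar differential equation per direction suffices. For box disturbances on $SO(3)$ and $SE(2)$, no smooth coordinates of this kind exist. For multirotors with cubic disturbance sets and an initial set that contains zero, our tube is within a factor $\sqrt3$ of the reachable set.

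## 1 Introduction

A vehicle that moves near obstacles needs a bound on how far disturbances can push it from its reference. A tube provides such a bound at every time instant. The smallest tube consists of the reachable sets of the tracking error. A larger tube can prove that a reference is safe, but when it meets an obstacle, it leaves open whether a collision is possible.

For linear systems with convex uncertainty, the smallest tube is available. The reachable sets are convex, and one worst-case trajectory gives one supporting half-space, so lower and upper bounds coincide [6]. Nonlinear systems lose both properties in general.

For group-affine systems on Lie groups [2], dynamic inversion [3] removes every nonlinearity except the matrix that multiplies the disturbance. Huang et al. [1] enclose this term in each time step and propagate zonotopes. They assess tightness with simulated worst-case trajectories. For their multirotor under strong disturbances, the two bounds place the largest position error between 2.22 m and 3.21 m. They also treat the error coordinates as a design variable, since their hybrid coordinates are chosen so that the controller can cancel the nonlinear drift. We ask whether the coordinates can also be chosen so that the term that is not cancelled causes no conservatism.

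They can when the disturbance set is round enough, although the closed loop remains nonlinear. The attitude shows the mechanism. Let $y$ be the vector part of the error quaternion, and let the rate disturbance have Euclidean norm at most $\sigma$. The velocities that this disturbance can give to $2y$ are exactly the vectors $\sigma s$ with
$$yy^\top+ss^\top\preceq I .$$
This condition is jointly convex in $y$ and $s$. If the controller makes the remaining dynamics linear in $y$, then convex combinations of trajectories are trajectories, whatever the gain. Lie algebra coordinates do not have this property. We identify the weaker property that is necessary and sufficient for convex reachable sets and obtain it locally on every matrix Lie group.

### 1.1 Related Work

Tubes on Lie groups have been computed with invariant ellipsoids [3], intervals [4], contraction metrics [5] and zonotopes [1]. These methods give outer bounds. We take from [1] the multirotor model, the translational part of the hybrid coordinates and the use of a ball to remove the rotation from the force disturbance. Our controllers have the same gain and the same linearization as those of [1, 3] and differ from them at third order in the error.

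Convexity of nonlinear reachable sets is known for short horizons [7, 8], for inputs of small energy [9] and for small balls of initial states without inputs [10]. These results take the system as given, and their thresholds depend on the dynamics and the horizon. The domains of our coordinates depend on neither the gain, the reference, the horizon nor the size of the disturbance.

Lew et al. [11] show that, for smooth strongly convex uncertainty and an invertible disturbance matrix, the convex hull of a reachable set is the convex hull of the endpoints of all Pontryagin extremals. Their outer bounds require a dense sample of initial costates. In our coordinates, the reachable set is itself convex, and each single extremal gives an exact outer bound.

Concavity of the maximized Hamiltonian in the state is Arrow's sufficient condition for optimality [12]. Our criterion requires concavity only along certain hyperplanes and is related to conditions under which evolution equations preserve quasiconvexity [14]. Our convex program is an explicit instance of Rockafellar's duality for convex control problems [13]. Attitude controllers with linear dynamics in the vector part of the error quaternion are due to Paielli and Bach [15]. To our knowledge, the existence of coordinates that give disturbed tracking loops the required concavity, and the resulting exact tubes, are new.

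### 1.2 Contributions

- A necessary and sufficient condition on the coordinates for convex reachable sets under dynamic inversion (Theorem 1).
- Explicit local coordinates that satisfy it for fully actuated systems on every matrix Lie group with a strongly convex disturbance set around the origin (Theorem 2). A Lie bracket obstruction excludes boxes on $SO(3)$ and $SE(2)$ (Proposition 1).
- Exact tubes by convex programming for attitude tracking and for any number of linearly coupled, fully actuated multirotors. They hold under Euclidean disturbance bounds whenever the attitude errors stay away from $\pi$ (Theorems 3 and 4). In hybrid coordinates, the ball shape of the force disturbance set is necessary (Proposition 2).

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_*$ for the sum of the singular values, $\mathbb B$ for the closed unit ball and $\oplus$ for the Minkowski sum. The support function of a set $\mathcal A$ is $h_{\mathcal A}(\ell)=\sup_{a\in\mathcal A}\ell^\top a$. A function touches $f$ from below at a point if it equals $f$ there and is at most $f$ nearby. Touching from above is defined in the same way.

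### 2.2 Preliminaries

Let $\mathcal G$ be a matrix Lie group whose Lie algebra is identified with $\mathbb R^n$ by $(\cdot)^\wedge$. We write $\mathrm{Exp}(\xi)=\exp(\xi^\wedge)$, and $\xi^\curlywedge v=[\xi,v]$ for the Lie bracket. For $\|\xi^\curlywedge\|<2\pi$, the inverse right Jacobian is [16]
$$J_r^{-1}(\xi)=I+\tfrac12\xi^\curlywedge+\sum_{j\ge1}\frac{\mathrm B_{2j}}{(2j)!}(\xi^\curlywedge)^{2j},\tag{1}$$
where $\mathrm B_{2j}$ are the Bernoulli numbers.

**Definition 1 (Strongly convex set).** A compact convex set $\mathcal W$ is strongly convex with radius $\Gamma$ if, for every unit vector $e$, there is $w\in\mathcal W$ with $\mathcal W\subseteq w-\Gamma e+\Gamma\mathbb B$.

These are the nonempty intersections of balls of radius $\Gamma$ [17]. Every ellipsoid with interior is strongly convex. Corners are allowed, but flat faces are not.

All closed loops in this paper have the form
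$$\dot x=F(t)x+M(x)w,\qquad w(t)\in\mathcal W,\qquad x(0)\in\mathcal X_0 .\tag{2}$$
Here $F$ is bounded and measurable, $M$ is smooth on an open convex set $\Omega$, and $w$ is measurable. The sets $\mathcal W$ and $\mathcal X_0\subset\Omega$ are nonempty, compact and convex. We call
$$H(x,\ell)=\max_{w\in\mathcal W}\ell^\top M(x)w\tag{3}$$
the disturbance Hamiltonian.

**Definition 2 (Reachable set and confinement).** A trajectory on $[0,t]$ is a solution of (2) with values in $\Omega$. The reachable set $\mathcal R(t)$ consists of the endpoints of these trajectories. The system is confined on $[0,T]$ if all $\mathcal R(t)$ with $t\le T$ lie in one compact subset of $\Omega$.

If the system is confined, every initial state and every disturbance give a trajectory on $[0,T]$, so $\mathcal R(t)$ accounts for all disturbances.

**Definition 3 (Extremal).** An extremal is a trajectory $x$ with disturbance $w$ and a nowhere vanishing costate $\ell$ such that $\ell(0)^\top x(0)=h_{\mathcal X_0}(\ell(0))$ and, almost everywhere,
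$$\ell^\top M(x)w=H(x,\ell),\qquad \dot\ell=-F^\top\ell-\nabla_x\bigl(\ell^\top M(x)w\bigr).$$

We use three standard results.

- **(F1)** An absolutely continuous curve with $\dot x\in F(t)x+M(x)\mathcal W$ almost everywhere solves the differential equation in (2) for a measurable disturbance. If the system is confined, then $\mathcal R(t)$ is compact. These are Filippov's selection and compactness theorems [18].
- **(F2)** If the system is confined and $d\ne0$, every trajectory that maximizes $d^\top x(t)$ is an extremal with $\ell(t)=d$. This is the maximum principle [18].
- **(F3)** Let $G(t,\lambda)\subset\mathbb R$ have nonempty, compact, convex and uniformly bounded values, be measurable in $t$ and have a closed graph in $\lambda$. Then $\dot\lambda\in G(t,\lambda)$ has a solution through every point, forward and backward in time [19].

We also use two elementary facts about functions on an open interval.

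- **(F4)** If a differentiable function touches a concave function from below, its slope there is the only supergradient of the concave function. Indeed, every supporting line then touches the differentiable function from above.
- **(F5)** A continuous function is concave if, at every point, it is touched from above by a $C^2$ function with a negative second derivative there. Otherwise it would have a local minimum after subtraction of an affine function, and so would the touching function.

### 2.3 Problem Formulation

A fully actuated vehicle $X\in\mathcal G$ and its reference $\bar X$ satisfy
$$\dot{\bar X}=f_t(\bar X),\qquad \dot X=f_t(X)+X(u+w)^\wedge,\qquad u\in\mathbb R^n,\quad w\in\mathcal W,$$
with a group-affine vector field $f_t$ [2]. Section 3.5 treats the multirotor, whose position error has no input. Error coordinates are a smooth diffeomorphism $x=\Phi(\xi)$ onto an open convex set $\Omega$, where $\mathrm{Exp}(\xi)=\bar X^{-1}X$, normalized by $\Phi(0)=0$ and $D\Phi(0)=I$.

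**Problem 1.** Find error coordinates such that dynamic inversion in these coordinates gives convex reachable sets for every gain, reference, horizon and convex initial set, and compute these sets.

## 3 Method

We first show that the coordinates affect the closed loop only through the disturbance Hamiltonian. We then characterize the Hamiltonians that give convex reachable sets and construct suitable coordinates on a general Lie group. For a class of closed loops built from spheres, we derive an explicit convex program for the exact tube. A modification of the hybrid coordinates puts the multirotor into this class.

### 3.1 Closed-Loop Error Dynamics

The Lie algebra coordinates of the error satisfy [2, 3]
$$\dot\xi=A(t)\xi+J_r^{-1}(\xi)(u+w),$$
where $A(t)$ depends on the reference inputs and is assumed bounded. In the coordinates $x=\Phi(\xi)$, dynamic inversion with gain $K$ is
$$u=M(x)^{-1}\bigl[(A(t)+K)x-D\Phi(\xi)A(t)\xi\bigr],\qquad M(x)=D\Phi(\xi)J_r^{-1}(\xi).\tag{4}$$
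It gives the closed loop (2) with $F=A+K$. For $\Phi(\xi)=\xi$, it is the controller of [1, 3]. The gain and the reference enter only $F$, and the coordinates enter only $M$.

**Definition 4 (Convexifying coordinates).** The coordinates are convexifying for $\mathcal W$ if, for every $\ell\ne0$ and $s\in\mathbb R$, the function $H(\cdot,\ell)$ is concave on the slice $\{x\in\Omega:\ell^\top x=s\}$.

This property does not involve $F$ and is unchanged when $\mathcal W$ is scaled by a positive factor.

### 3.2 Convexity of the Reachable Sets

**Theorem 1 (Characterization).** *For any fixed $F$, the following statements about (2) are equivalent.*

1. *The coordinates are convexifying.*
2. *For every compact convex $\mathcal X_0\subset\Omega$ and every $t$, the set $\mathcal R(t)$ is convex.*
3. *For every segment $\mathcal X_0\subset\Omega$, the set $\mathcal R(t)$ is convex for all sufficiently small $t$.*

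*If they hold, every extremal on $[0,t]$ satisfies $h_{\mathcal R(t)}(\ell(t))=\ell(t)^\top x(t)$.*

*Proof.* We obtain convexity by letting a trajectory slide along the segment between two given trajectories, and the converse by a short-time expansion. Write $x_\lambda=(1-\lambda)x_0+\lambda x_1$.

*Item 1 implies item 2.* For distinct $x_0,x_1\in\Omega$ and $\lambda\in[0,1]$,
$$(1-\lambda)M(x_0)\mathcal W\oplus\lambda M(x_1)\mathcal W\subseteq M(x_\lambda)\mathcal W\oplus\mathbb R(x_1-x_0).\tag{5}$$
Indeed, the right-hand side is closed and convex, and its support function is finite only for $\ell\perp x_1-x_0$. For such $\ell$, the required inequality of support functions is the concavity of $H(\cdot,\ell)$ on a slice.

Let $x_0(\cdot)$ and $x_1(\cdot)$ be trajectories on $[0,t]$ with disturbances $w_0,w_1$ and distinct endpoints, and let $\lambda_*\in(0,1)$. At times $\tau$ with $x_0(\tau)\ne x_1(\tau)$, define
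$$G(\tau,\lambda)=\bigl\{\gamma\in\mathbb R:(1-\lambda)M(x_0)w_0+\lambda M(x_1)w_1+\gamma(x_1-x_0)\in M(x_\lambda)\mathcal W\bigr\}$$
for $\lambda\in[0,1]$. For other $\lambda$, use the value at the nearest point of $[0,1]$. By (5), the values are nonempty compact intervals. The map is measurable in $\tau$, has a closed graph in $\lambda$, and is uniformly bounded on compact time intervals on which the two trajectories differ.

By (F3), we can solve $\dot\lambda\in G(\tau,\lambda)$ backward from $\lambda(t)=\lambda_*$. While $\lambda\in[0,1]$, the curve $x(\tau)=x_{\lambda(\tau)}(\tau)$ stays in a compact subset of $\Omega$ and satisfies $\dot x\in Fx+M(x)\mathcal W$. In particular, it is Lipschitz.

Continue backward until $\lambda$ reaches $0$ or $1$, the two trajectories meet, or the time reaches $0$. In the first two cases, $x$ meets one of the two trajectories, and we follow that trajectory back to time $0$. In the third case, $x(0)\in\mathcal X_0$ by convexity. By (F1), $x$ is a trajectory, and it ends at $x_{\lambda_*}(t)$.

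*Item 2 implies item 3* trivially.

*Item 3 implies item 1.* Let $\mathcal X_0=[x_0,x_1]$ lie in the slice $\ell^\top x=s$. Let $\Psi(t,\tau)$ be the transition matrix of $F$, and put $z=\Psi(t,0)^{-1}x$. Uniformly over all trajectories,
$$z(t)=z(0)+\int_0^tM(z(0))w\,d\tau+O(t^2).$$
Let $z_0,z_1$ start at $x_0,x_1$ with constant disturbances that attain $H(x_0,\ell)$ and $H(x_1,\ell)$. By item 3, $(1-\lambda)z_0(t)+\lambda z_1(t)=z(t)$ for some trajectory. Its initial state satisfies $z(0)=x_\lambda+O(t)$ and $\ell^\top z(0)=s$. Therefore
$$t\bigl[(1-\lambda)H(x_0,\ell)+\lambda H(x_1,\ell)\bigr]\le tH(z(0),\ell)+O(t^2).$$
Dividing by $t$ and letting $t\to0$ gives concavity on the slice.

*Extremals.* Let $(x,w,\ell)$ be an extremal and $z$ any trajectory on $[0,t]$. Put $q=\nabla_x(\ell^\top M(x)w)$ and $\Delta=\ell^\top(z-x)$. The terms with $F$ cancel in the derivative of $\Delta$, so
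$$\dot\Delta\le H(z,\ell)-H(x,\ell)-q^\top(z-x).\tag{6}$$
The function $\ell^\top M(\cdot)w$ touches $H(\cdot,\ell)$ from below at $x$. By (F4), the right-hand side of (6) is nonpositive when $z$ is replaced by any point of the slice through $x$.

If $|\Delta|$ is below a threshold that is uniform on $[0,t]$, then $z-\Delta\ell/\|\ell\|^2$ is such a point and lies in a fixed compact convex subset of $\Omega$. On that set, $H(\cdot,\ell)$ is Lipschitz uniformly in time. Hence $\dot\Delta\le C|\Delta|$ for a constant $C$ whenever $|\Delta|$ is below the threshold. Since $\Delta(0)\le0$, Grönwall's inequality shows that $\Delta$ cannot become positive. ∎

In convexifying coordinates, an extremal is therefore both a lower bound and an upper bound on the reachable set in the direction of its costate.

Lie algebra coordinates are not convexifying, even on $SO(3)$ with $\mathcal W=\sigma\mathbb B$. For $\xi\perp\ell$ and $\theta=\|\xi\|$, the series (1) gives
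$$H(\xi,\ell)=\sigma\|\ell\|\,\frac{\theta/2}{\sin(\theta/2)},$$
which has a strict minimum at $\xi=0$.

### 3.3 Convexifying Coordinates on a Lie Group

A radial compression of the Lie algebra coordinates adds a concave term to the Hamiltonian on every slice. We choose the compression strong enough to dominate the terms that come from the Lie bracket. Let $\beta>0$ be such that $\|\xi^\curlywedge\|\le\beta\|\xi\|$ for all $\xi$ and $\mathrm{Exp}$ is injective on $\|\xi\|<1/\beta$. Such a number exists for every matrix Lie group.

**Theorem 2 (Existence).** *Let $\mathcal W$ contain $\sigma\mathbb B$ with $\sigma>0$ and be strongly convex with radius $\Gamma=\alpha\sigma$. Then*
$$x=\frac{\xi}{\sqrt{1+c\|\xi\|^2}},\qquad c=25\alpha\beta^2,\tag{7}$$
*are convexifying coordinates on $\Omega=\{x:\|x\|<1/(25\alpha\beta)\}$. If $\mathcal W=\sigma\mathbb B$ and $\alpha=1$, then $H(\cdot,\ell)$ is concave on all of $\Omega$.*

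Every ellipsoid with interior that is centered at the origin is a ball in a suitable basis of the Lie algebra, so the last statement covers these ellipsoids.

*Proof.* We touch $H$ from above by the support function of a ball and apply (F5). Since $\sigma\mathbb B$ fits in a ball of radius $\Gamma$, we have $\alpha\ge1$. Put
$$\delta=\frac{1}{5\sqrt\alpha}\le\frac15,\qquad y=\sqrt c\,x,\qquad a=\sqrt{1-\|y\|^2}.$$
Then $\Omega$ is given by $\|y\|<\delta$, and $\beta/\sqrt c=\delta$. Moreover, $\xi=y/(a\sqrt c)$ and $D\Phi=a(I-yy^\top)$. For a unit vector $\ell$,
$$H=a\,h_{\mathcal W}(g),\qquad g=P^\top z,\qquad P=J_r^{-1}(\xi),\qquad z=\ell-(\ell^\top y)y .$$
Primes denote derivatives along $y+\tau v$ at $\tau=0$, for a unit vector $v$.

*The factor $a$.* We have $0.979\le a\le1$, $|a'|\le1.03\delta$ and $a''\le-1$.

*The matrix $P$.* Differentiation gives $\|(y/a)'\|\le a^{-3}$ and $\|(y/a)''\|\le3\|y\|a^{-5}$, where $a^2\ge0.96$. Thus $Z=\xi^\curlywedge$ satisfies
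$$\|Z\|\le0.042,\qquad\|Z'\|\le1.07\delta,\qquad\|Z''\|\le3.33\delta^2 .$$
As in [1, Lemma 1], we majorize the series (1) by taking absolute values of its coefficients. This gives
$$\psi(r)=\tfrac r2+1-\tfrac r2\cot\tfrac r2=\tfrac r2+\tfrac{r^2}{12}+\tfrac{r^4}{720}+\cdots .$$
On $[0,0.042]$, the function $\psi$ and its first two derivatives are at most $0.022$, $0.51$ and $0.17$. Termwise differentiation yields
$$\|P-I\|\le0.022,\qquad\|P'\|\le0.55\delta,\qquad\|P''\|\le0.51\|Z''\|+0.17\|Z'\|^2\le1.9\delta^2 .$$

*The vector $g$.* We have $\|z\|\le1$ and $\|z-\ell\|\le0.04$, so $\|g-\ell\|\le0.07$ and $\|g\|\ge0.93$. Furthermore,
$$z'=-(\ell^\top v)y-(\ell^\top y)v,\qquad z''=-2(\ell^\top v)v .$$
The product rule gives
$$\|g'\|\le1.6\delta,\qquad\|g''\|\le3\delta^2\qquad\text{if }v\perp\ell,\tag{8}$$
$$\|g'\|\le2.6\delta,\qquad\|g''-P^\top z''\|\le4.1\delta^2\qquad\text{for every }v.\tag{9}$$

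*The touching function.* Let $e=g(0)/\|g(0)\|$, and take $w$ from Definition 1. Then $\|w\|\le2\Gamma$, because $0\in\mathcal W$. The function
$$k(\tau)=w^\top g(\tau)+\Gamma\bigl(\|g(\tau)\|-e^\top g(\tau)\bigr)$$
touches $h_{\mathcal W}(g(\tau))$ from above at $0$, so $ak$ touches $H$ from above. At $\tau=0$,
$$k\ge0.93\sigma,\qquad k'=w^\top g',\qquad k''\le w^\top g''+\Gamma\|g'\|^2/\|g\| .$$
If $v\perp\ell$, then (8) and $\Gamma\delta^2=\sigma/25$ give
$$(ak)''\le-0.93\sigma+\Gamma\delta^2\Bigl(4\cdot1.03\cdot1.6+6+\frac{1.6^2}{0.93}\Bigr)\le-0.93\sigma+\frac{16}{25}\sigma<0 .$$
By (F5), $H(\cdot,\ell)$ is concave on every slice.

*The ball.* Here $\Gamma=\sigma$, $w=\sigma e$ and $\delta=1/5$. We have $\|e-\ell\|\le0.14$ and hence $\|Pe-\ell\|\le0.17$. Completing the square gives
$$e^\top P^\top z''=-2(\ell^\top v)^2-2(\ell^\top v)\,v^\top(Pe-\ell)\le\tfrac12\|Pe-\ell\|^2\le0.02 .$$
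With (9), we obtain for every $v$
$$\frac{(ak)''}{\sigma}\le-0.93+0.02+\frac1{25}\Bigl(2\cdot1.03\cdot2.6+4.1+\frac{2.6^2}{0.93}\Bigr)\le-0.91+\frac{17}{25}<0 .\qquad∎$$

Since $\Phi(\xi)=\xi+O(\|\xi\|^3)$, the feedback (4) in these coordinates agrees with that of [3] up to terms of third order. The guaranteed domain shrinks as the boundary of $\mathcal W$ becomes flatter. The next result shows that flat faces are an obstruction in all coordinates.

**Proposition 1 (Flat faces).** *Let $\ell\ne0$, let $\mathcal W_\ell$ be the set of maximizers of $\ell^\top w$ in $\mathcal W$, and let $\mathcal F$ be the span of the differences of its points. If convexifying coordinates exist on some neighborhood of zero, then $\ell^\top[v,f]=0$ for all $v,f\in\mathcal F$.*

*Proof.* We show that a nonzero value would force a convex kink in $H$. By (1) and (4), the derivative of $M$ at zero in the direction $v$ is the matrix $L(v)$ with
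$$L(v)f=D^2\Phi(0)(v,f)+\tfrac12[v,f].$$
Every $v\in\mathcal F$ is orthogonal to $\ell$, so $\tau\mapsto H(\tau v,\ell)$ is concave. For each $w\in\mathcal W_\ell$, the function $\ell^\top M(\tau v)w$ touches it from below at $0$. By (F4), all slopes $\ell^\top L(v)w$ agree. Hence $\ell^\top L(v)f=0$ for all $v,f\in\mathcal F$. Finally, $L(v)f-L(f)v=[v,f]$, because $D^2\Phi(0)$ is symmetric. ∎

On $SO(3)$, the bracket of two independent vectors orthogonal to $\ell$ is a nonzero multiple of $\ell$. No polytope with interior, and in particular no box or zonotope with interior, therefore admits convexifying coordinates. On $SE(2)$, a box with positive half-widths has a face on which the forward speed is maximal. This face is spanned by the lateral speed and the turn rate, whose bracket points forward, so the same conclusion holds. By Theorem 1, for these disturbance sets, all smooth coordinates and all gains give a nonconvex reachable set from some initial segment.

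### 3.4 Tube Computation

For rigid bodies, we obtain a much larger domain and an explicit formula. The building block is the ellipsoid
$$\mathcal S(y)=(I-yy^\top)^{1/2}\mathbb B,\qquad\|y\|<1,$$
in any dimension. It is the set of velocities of the projection $y$ of a point that moves on a unit hemisphere with speed at most one. Its support function is
$$\eta(y,b)=\sqrt{\|b\|^2-(b^\top y)^2}.$$

**Lemma 1 (Sphere block).** *Let $\|y\|<1$.*

1. *We have $s\in\mathcal S(y)$ if and only if the two-column matrix $[\,y\ \ s\,]$ has norm at most one.*
2. *The function $\eta(\cdot,b)$ is concave and differentiable, and its gradient is $-\mu^*(y,b)$, where $\mu^*(y,b)=(b^\top y)\,b/\eta(y,b)$ and $\mu^*(y,0)=0$.*
3. *For all $s\in\mathcal S(y)$ and all vectors $\mu,b$,*
$$\mu^\top y+b^\top s\le\|[\,\mu\ \ b\,]\|_* .\tag{10}$$
*Equality holds if $b^\top s=\eta(y,b)$ and $\mu=\mu^*(y,b)$.*

*Proof.* Both conditions in item 1 are equivalent to $yy^\top+ss^\top\preceq I$. Item 2 holds because $r\mapsto\sqrt{\|b\|^2-r^2}$ is concave. Inequality (10) follows from item 1 and the duality of the norms $\|\cdot\|$ and $\|\cdot\|_*$. In the equality case with $b\ne0$, the vectors $\mu$ and $b$ are parallel, so the right-hand side is $(\|\mu\|^2+\|b\|^2)^{1/2}=\|b\|^2/\eta$. The left-hand side is $(b^\top y)^2/\eta+\eta=\|b\|^2/\eta$. For $b=0$, both sides vanish. ∎

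We call a closed loop spherical if it has the form
$$\dot x\in F(t)x+\bigl(B_1\mathcal S(C_1x)\oplus\dots\oplus B_m\mathcal S(C_mx)\oplus\mathcal E\bigr)\tag{11}$$
on $\Omega=\{x:\|C_ix\|<1\text{ for all }i\}$, with constant matrices $B_i,C_i$ and a nonempty compact convex set $\mathcal E$. It is an instance of (2) with
$$H(x,\ell)=\sum_i\eta(C_ix,B_i^\top\ell)+h_{\mathcal E}(\ell).$$

For a direction $d$, a time $t\le T$ and bounded measurable multipliers $\mu=(\mu_1,\dots,\mu_m)$ on $[0,T]$, solve the linear equation
$$\dot\ell=-F^\top\ell+\sum_iC_i^\top\mu_i,\qquad\ell(t)=d,\tag{12}$$
and define
$$V_t(d,\mu)=h_{\mathcal X_0}(\ell(0))+\int_0^t\Bigl(\sum_i\bigl\|[\,\mu_i\ \ B_i^\top\ell\,]\bigr\|_*+h_{\mathcal E}(\ell)\Bigr)d\tau,\tag{13}$$
$$\hat{\mathcal R}(t)=\{x:d^\top x\le V_t(d,\mu)\text{ for all }d\text{ and }\mu\}.$$
The function $V_t$ is jointly convex, because $\ell$ is linear in $(d,\mu)$. The choice $\mu=0$ gives the support function of the reachable set of the linear system in which each $\mathcal S(C_ix)$ is replaced by $\mathbb B$.

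**Theorem 3 (Exact tube).** *A spherical closed loop has the following properties.*

1. *The set $\mathcal R(t)$ is convex and contained in $\hat{\mathcal R}(t)$.*
2. *If the closed loop is confined on $[0,T]$, then for all $t\le T$ and all $d$,*
$$\mathcal R(t)=\hat{\mathcal R}(t),\qquad h_{\mathcal R(t)}(d)=\min_\mu V_t(d,\mu).\tag{14}$$
3. *The closed loop is confined on $[0,T]$ if and only if $\hat{\mathcal R}(t)\subset\Omega$ for all $t\le T$.*
4. *Suppose that $0\in\mathcal X_0$, $0\in\mathcal E$, and $\|C_ix\|\le1-1/L$ on all reachable sets up to time $T$. Let $L\ge1$ also bound $m$, $T$, the norms of the points of $\mathcal X_0$ and $\mathcal E$, and the norms of $F$, $B_i$, $C_i$ and $\Psi(t,\tau)$ for $\tau\le t\le T$. For $\|d\|=1$, restricting $\mu$ to be constant on each of $N$ equal steps of $[0,t]$ increases the value in (14) by at most $\mathrm{poly}(L)/N$, with a universal polynomial.*

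*Proof.* We bound the derivative of $\ell^\top x$ by Lemma 1 and read off from an extremal the multipliers for which the bound is attained.

*Item 1.* By Lemma 1, $H(\cdot,\ell)$ is concave, so Theorem 1 gives convexity. Along a trajectory, write $\dot x=Fx+\sum_iB_is_i+e$ with $s_i\in\mathcal S(C_ix)$ and $e\in\mathcal E$. Then
$$\frac{d}{d\tau}(\ell^\top x)=\sum_i\bigl(\mu_i^\top C_ix+(B_i^\top\ell)^\top s_i\bigr)+\ell^\top e .\tag{15}$$
Applying (10) and integrating gives $d^\top x(t)\le V_t(d,\mu)$.

*Item 2.* For $d=0$, take $\mu=0$. For $d\ne0$, (F1) and (F2) give an extremal with $\ell(t)=d$ that attains $h_{\mathcal R(t)}(d)$. The differentiable function $H(\cdot,\ell)$ is touched from below by $\ell^\top M(\cdot)w$ at $x$, so their gradients agree there. By Lemma 1, the costate solves (12) with
$$\mu_i=\mu^*(C_ix,B_i^\top\ell).\tag{16}$$
Along the extremal, each $s_i$ and $e$ maximize their terms in (15), and $x(0)$ maximizes $\ell(0)^\top x$ on $\mathcal X_0$. The equality case of (10) thus gives $d^\top x(t)=V_t(d,\mu)$. This proves the formula for the support function. Since $\mathcal R(t)$ is compact and convex, it equals $\hat{\mathcal R}(t)$.

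*Item 3.* Necessity follows from item 2. For sufficiency, the trajectories are uniformly bounded, because $\mathcal S(y)\subseteq\mathbb B$. Let $x_j\in\mathcal R(t_j)$ converge to $x$, with $t_j\to t$. For fixed $d$ and $\mu$, the value $V_t(d,\mu)$ is continuous in $t$. Item 1 therefore gives $x\in\hat{\mathcal R}(t)\subset\Omega$. The closure of the union of the reachable sets is thus a compact subset of $\Omega$.

*Item 4.* The closed loop is confined. In this paragraph, "bounded" means bounded by a universal polynomial in $L$. Let $\mu$ be the minimizer (16). All terms of (13) are nonnegative, and $\|[\,\mu_i\ \ b\,]\|_*\ge\|\mu_i\|$, so
$$\int_0^t\sum_i\|\mu_i\|\,d\tau\le V_t(d,\mu)\le V_t(d,0),$$
which is bounded. Variation of constants shows that $\ell$ and $x$ are bounded. For $\|y\|\le1-1/L$, we have $\eta(y,b)\ge\|b\|/\sqrt L$. For these $y$ and bounded $b$, the continuous function $\mu^*$ therefore has bounded values and, where $b\ne0$, bounded first derivatives. It follows that $\dot x$ and $\dot\ell$ are bounded and that $\mu$ has a bounded Lipschitz constant in time. Holding $\mu$ constant on each step changes it by at most $\mathrm{poly}(L)/N$ in the supremum norm. By (12) and (13), $V_t(d,\cdot)$ has a bounded Lipschitz constant in this norm. ∎

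Every choice of $\mu$ gives a guaranteed bound, so the minimization can stop at any iterate. It needs no a priori enclosure and no remainder bound. By item 4, accuracy $\varepsilon$ in one direction requires a convex program with $\mathrm{poly}(L)/\varepsilon$ time steps and one multiplier per block and step.

Collision checking is convex as well. Suppose that the closed loop is confined, and let $\mathcal O$ be a nonempty closed convex set of unsafe errors at time $t$. By (14) and strict separation, no disturbance can drive the error into $\mathcal O$ at that time if and only if
$$V_t(d,\mu)+h_{\mathcal O}(-d)<0\quad\text{for some }(d,\mu).\tag{17}$$

For a finite tube in continuous time, evaluate (14) in finitely many directions at times with spacing $h$. Enlarge each resulting polytope by a ball whose radius is $h$ times a bound on $\|\dot x\|$. Such a bound follows from $\mathcal S(y)\subseteq\mathbb B$. If the enlarged sets are compact subsets of $\Omega$, they prove confinement and contain the error at all times. Under the assumptions of item 4, they converge to the reachable sets as the directions become dense, $h\to0$ and $N\to\infty$.

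### 3.5 Hybrid Coordinates

The fully actuated multirotor of [1] has attitude $R$, velocity $v$ and position $p$, with
$$\dot R=R(\bar\omega+u_\omega+w_g)^\wedge,\qquad\dot v=R(\bar a+u_a+w_a)+\mathsf g,\qquad\dot p=v .$$
The reference solves these equations with $u=w=0$ and bounded inputs $\bar\omega,\bar a$. Let $E=\bar R^\top R$ have rotation angle $\theta<\pi$ and unit quaternion $(q_0,y)$ with $q_0=\cos(\theta/2)>0$. We keep the translational coordinates of [1] and replace the logarithm of $E$ by twice the vector part of the quaternion:
$$x=(\chi,\nu,\rho),\qquad\chi=2y,\qquad\nu=\bar R^\top(v-\bar v),\qquad\rho=\bar R^\top(p-\bar p).\tag{18}$$
Then $\|\chi\|=2\sin(\theta/2)$, and $\chi$ differs from the logarithm by $O(\theta^3)$. With $Q=q_0I+y^\wedge$, we use the feedback
$$u_\omega=Q^{-1}(Kx)_\omega,\qquad u_a=E^\top\bigl[(Kx)_a-(E-I)\bar a-\bar a^\wedge\chi\bigr].\tag{19}$$
For a formation of $m$ vehicles, $x$ stacks their errors, $K$ may couple all of them, and each vehicle applies (19) with its own rows of $Kx$.

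**Theorem 4 (Exact tubes for multirotors).** *Let each of $m\ge1$ multirotors have disturbances with $\|w_g\|\le\sigma_g$ and $\|w_a\|\le\sigma_a$. For all references, gains and bounds $\sigma_g,\sigma_a\ge0$, the feedback (19) gives a spherical closed loop on the domain where all attitude error angles are below $\pi$. Hence the reachable sets from every compact convex initial set in this domain are convex. Item 3 of Theorem 3 characterizes whether the angles stay bounded away from $\pi$ on $[0,T]$. If they do, (14) gives the exact tube and (17) is an exact collision test.*

*Proof.* We differentiate (18) for one vehicle and identify the sets through which its disturbances act. The quaternion $q$ of $E$ satisfies
$$\dot q=\tfrac12(q\bar\omega-\bar\omega q)+\tfrac12q(u_\omega+w_g),$$
where vectors are read as pure quaternions. Its vector part gives $\dot\chi=-\bar\omega^\wedge\chi+Q(u_\omega+w_g)$. The velocity error satisfies $\dot\nu=-\bar\omega^\wedge\nu+(E-I)\bar a+E(u_a+w_a)$. Since $(y^\wedge)^2=yy^\top-\|y\|^2I$,
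$$QQ^\top=q_0^2I-(y^\wedge)^2=I-yy^\top.\tag{20}$$
Thus $Q$ is invertible for $\theta<\pi$, and inserting (19) gives
$$\begin{aligned}
\dot\chi&=-\bar\omega^\wedge\chi+(Kx)_\omega+Qw_g,\\
\dot\nu&=-\bar\omega^\wedge\nu-\bar a^\wedge\chi+(Kx)_a+Ew_a,\\
\dot\rho&=-\bar\omega^\wedge\rho+\nu .
\end{aligned}\tag{21}$$
By (20), $Qw_g$ ranges over exactly $\sigma_g\mathcal S(\chi/2)$. The term $Ew_a$ ranges over exactly $\sigma_a\mathbb B$. Let $C_i$ extract $\chi/2$ of vehicle $i$, let $B_i$ insert $\sigma_g$ times its argument into the attitude row of that vehicle, and let $\mathcal E$ be the product of the balls $\sigma_a\mathbb B$ in the velocity rows. By (F1), the systems (21) and (11) have the same trajectories. ∎

The linear part of (21) is the same as in [1]. The position $p=\bar p+\bar R\rho$ is affine in $x$. Hitting a convex obstacle at a given time, or bringing two given vehicles within a given distance, is therefore a convex condition on $x$, to which (17) applies.

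The rate disturbance set need not be a ball. If it is a centered ellipsoid with interior, we can use the coordinates (7) and the feedback (4) for the attitude, with $(Kx)_\omega$ as the gain term. The Hamiltonian is then the concave function of Theorem 2 plus a term that does not depend on $x$. The reachable sets are thus convex on the smaller attitude domain of that theorem. The force disturbance set has no such freedom.

**Proposition 2 (Necessity of the ball).** *Consider one multirotor with $w_g\in\mathcal W_g$ and $w_a\in\mathcal W_a$, for compact convex sets $\mathcal W_g,\mathcal W_a$. Replace $\chi$ in (18) by any smooth attitude coordinates $\zeta$. If $(\zeta,\nu,\rho)$ are convexifying near zero, then $\mathcal W_a$ is a Euclidean ball, possibly off-center or a single point.*

*Proof.* We show that the support function of $\mathcal W_a$ contains no spherical harmonics of degree two or higher. For $\ell=(0,b,0)$ with $\|b\|=1$, the slice through zero contains all small $(\zeta,0,0)$. Hence $f_b(\zeta)=h_{\mathcal W_a}(E(\zeta)^\top b)$ is concave on a ball around zero. The integral of $f_b$ over the unit sphere does not depend on $\zeta$. The gap in each concavity inequality is nonnegative and continuous in $b$ and has integral zero, so every $f_b$ is affine.

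Let $h_k$ be the component of $h_{\mathcal W_a}$ in the $(2k+1)$-dimensional space of spherical harmonics of degree $k$. For $Y$ in this space, the function
$$\zeta\mapsto\int_{S^2}f_b(\zeta)Y(b)\,db=\int_{S^2}h_k(E(\zeta)^\top b)Y(b)\,db$$
is affine. If it vanishes near zero, the last integral vanishes for all $E\in SO(3)$ by analyticity. When $h_k\ne0$, the rotations of $h_k$ span the space by irreducibility, so this forces $Y=0$. Since the affine functions of $\zeta$ form a space of dimension four, $h_k\ne0$ implies $2k+1\le4$. Thus $h_{\mathcal W_a}(b)=\sigma_a+w_0^\top b$ on the unit sphere for some $\sigma_a$ and $w_0$, which is the support function of a ball. ∎

## 4 Examples

The following examples are solved analytically. We report no simulations or flight tests.

### 4.1 Attitude Tracking

The attitude loop alone is $\dot\chi\in F(t)\chi+\sigma\mathcal S(\chi/2)$ with $F=-\bar\omega^\wedge+K$. Its exact tube requires no optimization.

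**Corollary 1 (Scalar equation).** *Let the attitude loop be confined on $[0,t]$, and let $d\ne0$. Solve $\dot\ell_0=-F^\top\ell_0$ with $\ell_0(t)=d$, and then*
$$\dot r=\sigma\sqrt{\|\ell_0\|^2-r^2/4},\qquad r(0)=h_{\mathcal X_0}(\ell_0(0)).\tag{22}$$
*Then $h_{\mathcal R(t)}(d)=r(t)$.*

*Proof.* We follow a maximizing extremal. Its multiplier (16) is a bounded scalar multiple of its costate, so by (12) the costate is a positive multiple of $\ell_0$ at every time. The initial state and the disturbance therefore maximize in the direction $\ell_0$. Hence $r=\ell_0^\top\chi$ has the stated initial value and satisfies $\dot r=\sigma\eta(\chi/2,\ell_0)$, which is (22). This solution satisfies $|r|<2\|\ell_0\|$, where the right-hand side is locally Lipschitz, so it is unique. ∎

If $K+K^\top\preceq-2kI$ with $k>0$, then
$$\frac{d}{dt}\|\chi\|\le-k\|\chi\|+\sigma\sqrt{1-\|\chi\|^2/4}.$$
The right-hand side is negative near $\|\chi\|=2$. The loop is thus confined, and (22) is exact, for every disturbance size, reference and horizon. For a reference at rest, $K=-\mathrm{diag}(k_1,k_2,k_3)$ with $k_j>0$, and $\mathcal X_0=\{0\}$, the half-width of the reachable set along axis $j$ increases to $2\sigma/\sqrt{4k_j^2+\sigma^2}$.

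For comparison, consider Algorithm 1 of [1] with a reference at rest, $K=-kI$, $\mathcal X_0=\{0\}$ and a cube of half-width $\sigma_0\ge k$. In a step of length $h$, the linear part, the input and the bilinear term take the smallest half-width $r$ of the interval hull to at least
$$(e^{-kh}+h\sigma_0)r+he^{-kh/2}\sigma_0\ge r+he^{-kh/2}\sigma_0 .$$
That algorithm therefore stops after a finite time. Its closed loop nevertheless satisfies $\dot\theta\le-k\theta+\sqrt3\sigma_0$ and stays away from $\pi$ whenever $\sigma_0<\pi k/\sqrt3$.

For our closed loop, the ball that contains the cube gives $\tan(\theta/2)\le\sqrt3\sigma_0/(2k)$ at all times. A constant disturbance at a vertex of the cube approaches this bound. The two controllers differ at large angles, where ours commands a rate of magnitude $2k\tan(\theta/2)$ instead of $k\theta$.

### 4.2 Multirotor with Cubic Disturbance Sets

The multirotor of [1] has disturbance cubes with half-widths $\sigma_g$ and $\sigma_a$. Let $\mathcal R_\square(t)$ be the reachable set of (21) for these cubes. Let $\mathcal R_\circ(t)$ be the reachable set for the balls of radii $\sqrt3\sigma_g$ and $\sqrt3\sigma_a$. If $0\in\mathcal X_0$ and the closed loop with these balls is confined, then (14) computes $\mathcal R_\circ(t)$, and
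$$\tfrac1{\sqrt3}\,\mathcal R_\circ(t)\subseteq\mathcal R_\square(t)\subseteq\mathcal R_\circ(t).$$
The right inclusion holds because the balls contain the cubes. For the left inclusion, note that $\mathcal S(y)\subseteq\mathcal S(y/\sqrt3)$. Dividing a trajectory for the large balls by $\sqrt3$ therefore gives a trajectory for the balls inscribed in the cubes. The factor is independent of the gain, the reference, the horizon and the number of vehicles.

### 4.3 Aircraft at Constant Speed

Theorem 3 also covers the cross-track error of a vehicle that can only turn. Let $\dot p=v_0n$ with constant speed $v_0$ and a unit vector $n$, and let $\dot n=(u+w)\times n$ with $\|w\|\le\sigma$. The reference is a smooth path $\bar p(s)$, parametrized by arc length $s\in\mathbb R$. Its parallel frame [20] consists of the tangent $e_0$ and normals $e_1,e_2$ with $de_j/ds=-k_je_0$. Write
$$p=\bar p(s)+\rho_1e_1+\rho_2e_2,\qquad n=n_0e_0+y_1e_1+y_2e_2 .$$
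While $n_0>0$ and $k^\top\rho<1$, differentiation gives
$$\dot s=\frac{v_0n_0}{1-k^\top\rho},\qquad\dot\rho=v_0y,\qquad\dot y_j=e_j^\top\bigl((u+w)\times n\bigr)-k_jn_0\dot s .$$
The image of $\mathbb B$ under $w\mapsto(e_j^\top(w\times n))_{j=1,2}$ has the support function $\|n\times(b_1e_1+b_2e_2)\|=\eta(y,b)$, so it equals $\mathcal S(y)$. In particular, this map is onto, and a feedback can cancel the curvature term and impose any gain. With $x=(\rho,y)$, the closed loop is
$$\dot\rho=v_0y,\qquad\dot y\in Kx+\sigma\mathcal S(y),$$
which is spherical. For a vehicle that starts with $n_0>0$, formula (14) gives the exact tube of the cross-track error whenever that tube satisfies $\|y\|<1$ and $\|\rho\|\sup_s\|k(s)\|<1$.

## 5 Conclusion

The coordinates of a dynamic inversion controller determine whether its reachable sets are convex for all convex initial sets, and the gain and the reference play no role. For fully actuated group-affine systems with a strongly convex disturbance set around the origin, convexifying coordinates exist locally on every matrix Lie group. For attitude tracking and fully actuated multirotors with Euclidean disturbance bounds, they exist for all attitude errors below $\pi$, and a convex program gives the exact tube whenever the errors stay away from this limit. Boxes on $SO(3)$ and $SE(2)$ admit no such coordinates.

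The exact results concern the controllers (4) and (19) in the new coordinates, without input saturation. The radius in Theorem 2 is small and has not been optimized. The position error of a quadrotor with thrust along a single body axis is not covered.
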